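\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rhoo}{\rho_{\mathrm{ss}}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\allowdisplaybreaks

\title{Polylogarithmic Variance on Every Connected Graph in Noisy Consensus Networks with Designed Link Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study undirected first-order consensus networks of $n$ agents that are driven by white noise and whose links all have latency at least $\tau$. With a uniform time-delay, the best steady-state variance per agent is of order $\tau$ on the complete graph, but of order $\tau n$ on a path or a star. We show that most of this gap disappears when the links may be delayed further. On every connected graph, the links can be given nonnegative weights and delay distributions on $[\tau,\infty)$ such that the network is stable and each agent's deviation from the average has variance $\mathcal O(\tau\log^2 n)$. This order is optimal in the worst case over graphs: on the path, every stable choice of link kernels, even signed and link-dependent, has average variance $\Omega(\tau\log^2 n)$. When each link has a nonnegative weight and a single constant delay, the optimal average variance on the star is $\Theta(\tau n^{1/5})$. The designs use knowledge of the graph, and control effort is not penalized.
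\end{abstract}

\section{Introduction}

{\it The objective} of this paper is to determine how much of the $\mathcal H_2$ performance of a time-delay consensus network is dictated by its topology, once the delays no longer have to be uniform.

\vspace{0.1cm}
{\it Literature Review:} An undirected network with uniform delay $\tau$ is stable exactly when its largest Laplacian eigenvalue satisfies $\lambda_n\tau<\pi/2$ \cite{OM}. Its variance is known in closed form \cite{KM,HKS,GSSM}. Ghaedsharaf, Siami, Somarakis, and Motee \cite{GSSM}, whose paper is our starting point, prove a hard limit on this variance; see also \cite{HKS}. For deviations from the average, the limit is about $1.53\,\tau(n-1)$ and only the complete graph attains it. They approach it by adding, removing, and reweighting links, and they leave nonuniform delays open. On a prescribed graph, two obstacles can keep a network far from the limit. Long paths spread information slowly \cite{BJMP}, and nodes of large degree force small weights \cite{HSK}.

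For nonuniform delays, the margin $\pi/(2\lambda_n)$ is exact against the worst choice of constant link delays \cite{BF}. Delays can also help. Spreading a delay cannot destabilize a scalar negative feedback loop \cite{BC}, delayed feedback can accelerate consensus \cite{MK}, and one memory term can lower the $\mathcal H_2$-norm in discrete time \cite{WLX}. On the other hand, with relative measurements and bounded gains, one controller state per agent leaves the variance per agent on a ring of order $n$ \cite{TMSB}. The effect of controllers of higher order is raised as an open problem in \cite{JB}. To our knowledge, no earlier bound that is polylogarithmic in $n$ holds on all graphs for symmetric, delayed, relative feedback.

Our construction borrows several ideas. Degree-normalized weights combined with momentum give consensus in linear time \cite{Ol}. Loops with a constant phase margin, and loops that are stable only for a window of gains, go back to Bode \cite{Bode}. Geometrically spaced poles are a standard way of shaping the phase over a wide band \cite{Ou}.

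\vspace{0.1cm}
{\it Contributions:} Each link in our model sees only the delayed difference of the states at its two ends, and it acts equally and oppositely on them. Nothing is relayed between links. In Section \ref{sec:upper}, we show that nonnegative weights and delay distributions achieve variance $\mathcal O(\tau\log^2n)$ at every agent of every connected graph. Thus any spanning tree comes within a factor $\mathcal O(\log^2 n)$ of the hard limit of \cite{GSSM}. In Section \ref{sec:lower}, we prove a matching lower bound on the path, with no assumption of spatial invariance, sign, or filter order. In Section \ref{sec:star}, we find the optimal order on the star when each link has one constant delay. The optimal values of the average variance, in units of $\tau$, compare as follows.

\begin{center}
\begin{tabular}{lll}
\hline
graph & uniform delay & designed delays\\
\hline
worst connected graph & $\Theta(n)$ & $\Theta(\log^2 n)$, distributed\\
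path & $\Theta(n)$ & $\Theta(\log^2 n)$, distributed\\
star & $\Theta(n)$ & $\Theta(n^{1/5})$, one per link\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries and Definitions}

\subsection{Basic Definitions}
Let $\G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes. The standard basis vectors are $\chi_i$, and $b_e=\chi_i-\chi_j$ for a link $e=\{i,j\}$. The centering matrix is $M_n=I-\frac1n\one\one^\top$. We write $\Cp$ for the closed right half-plane and $\jmath$ for the imaginary unit. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_H^2=z^*Hz$. We set $\log^\pm t=\max(0,\pm\log t)$. The relation $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\subsection{Noisy Consensus Networks with Link-Dependent Delays}
Each link $e$ carries a {\it kernel} $\mu_e$. This is a real measure on $[\tau,\infty)$ with $\int e^{\epsilon t}|\mu_e|(dt)<\infty$ for some $\epsilon>0$. The network is
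\begin{equation}\label{sys}
\dot x(t)=-\sum_{e\in\mathcal E}b_eb_e^\top\int_{[\tau,\infty)} x(t-t')\,\mu_e(dt')+\xi(t),
\end{equation}
with zero initial history, where $\xi$ is white noise with identity covariance. A nonnegative kernel is a link weight times a probability distribution of delays. The choice $\mu_e=w_e\delta_{\tau_e}$ gives one constant delay per link, and $\mu_e=w_e\delta_\tau$ is the model of \cite{GSSM}.

Let $k_e$ be the Laplace transform of $\mu_e$, and put
\[
K(s)=\sum_e k_e(s)b_eb_e^\top,\qquad G(s)=\big(sI+K(s)\big)^{-1}.
\]
The network is {\it stable} if $sI+K(s)$ is invertible on the invariant subspace $\one^\perp$ for all $s\in\Cp$. In that case $M_nG$ is analytic in a neighborhood of $\Cp$ and is $\mathcal O(1/|s|)$ at infinity.

\subsection{Network Performance Measures}
Let $\bar x$ be the average of the states. For a stable network, Parseval's identity and the symmetry of $G$ give
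\[
\sigma_i^2:=\lim_{t\to\infty}\mathbb E\big[(x_i-\bar x)^2\big]
=\frac1{\pi}\int_{0}^{\infty}\|M_nG(\jmath\omega)\chi_i\|^2d\omega .
\]
The performance measure is $\rhoo=\sum_i\sigma_i^2$. It is the measure of \cite{GSSM} with output matrix $M_n$. The centered impulse response equals $M_n$ on $[0,\tau]$, so every stable network obeys
\begin{equation}\label{floor}
\rhoo\ge(n-1)\tau .
\end{equation}
Rescaling time multiplies all delays and variances by the same factor. {\it We therefore take $\tau=1$ in all proofs.}

\subsection{Problem Statement}
Given $\G$ and $\tau$, we want to minimize $\rhoo$ over the kernels. The benchmark is the following consequence of the known formula for uniform delay.

\begin{lemma}\label{uniform}
With uniform delay $\tau$ and optimal nonnegative weights, $\rhoo\lesssim\tau n^2$ on every connected graph, and $\rhoo\asymp\tau n^2$ on the path and on the star.
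\end{lemma}
\begin{proof}
Let $L$ be the weighted Laplacian. By \cite{OM,GSSM}, stability requires $\lambda_n<\pi/2$, and then
\[
\rhoo=\sum_{i\ge2}\frac{\cos\lambda_i}{2\lambda_i(1-\sin\lambda_i)} .
\]
Hence $\rhoo\ge\frac12\Tr L^\dagger$, and $\rhoo\lesssim\Tr L^\dagger$ if $\lambda_n\le1$. Recall that $n\Tr L^\dagger$ is the sum of the effective resistances between all pairs of nodes. On a spanning tree, give $\{u,v\}$ the weight $1/(2\deg u+2\deg v)$, with degrees taken in the tree. Then $\lambda_n\le1$ and all effective resistances are $\mathcal O(n)$, which proves the upper bound. Conversely, every weighted degree is at most $\lambda_n<\pi/2$. On the path and on the star, this forces the average effective resistance to be $\gtrsim n$.
\end{proof}

\section{Improving Performance by Distributing Delays}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every connected graph with $n\ge2$ nodes and every $\tau>0$, there are nonnegative kernels on $[\tau,\infty)$ for which network \eqref{sys} is stable and
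\[
\max_i\sigma_i^2\le C\tau\log^2n .
\]
The kernels vanish outside a spanning tree, which may be prescribed. Each $e^{\tau s}k_e(s)$ is a stable rational function of order $\mathcal O(\log n)$.
\end{theorem}

The proof occupies this section. At low frequencies, all links imitate one filter that is close to an integrator, so disturbances travel as weakly damped waves. At high frequencies, the links below a node of large degree use a second filter, which lets their total gain be very large without loss of stability.

\subsection{A Stable Loop with Large Gain}

\begin{lemma}\label{hub}
Let $m\ge1$ be an integer, let $0<200b\le a\le10^{-3}/m$, and set
\[
P(s)=\Big(1+\frac a{s+b}\Big)^m,\qquad
\phi(s)=\frac{(s+b)(P(s)-1)}{b\,(P(0)-1)} .
\]
(i) The function $\phi$ is the Laplace transform of a mixture of Erlang laws with rate $b$ and orders $0,\dots,m-1$, where order $0$ means $\delta_0$. In particular, $|\phi|\le1$ and $|\phi-1|\le m|s|/b$ on $\Cp$.

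\noindent(ii) Let $s\in\Cp\setminus\{0\}$, and let $\eta\in\mathbb C$ satisfy $|\eta|\ge1$ and $|\eta-1|\le b/|s|$. Then $R=e^{-s}\eta\,(1+b/s)(P(s)-1)$ satisfies
\begin{equation}\label{hubbound}
|1+R|\gtrsim|R|+(1+b/|s|)\,|P(s)|\ge|R|+1 .
\end{equation}
\end{lemma}
\begin{proof}
(i) The function $(s+b)(P-1)=a\sum_{k<m}(1+\frac a{s+b})^k$ is a polynomial in $b/(s+b)$ of degree $m-1$ with nonnegative coefficients, and $\phi(0)=1$. The mean of the mixture is at most $m/b$.

(ii) Since $\re\frac a{s+b}\ge0$, we have $|P|\ge1$. Write $R=\zeta\,(P-1)$ and consider three ranges.

If $|s|\ge1/20$, then $|P-1|\le e^{20ma}-1$ and $|\zeta|\le(1+20b)^2$. Thus $|R|\le0.03$ and $|P|\le1.03$.

If $40b\le|s|\le1/20$, then $|\zeta-1|\le\frac{21}{20}(\frac{41}{40})^2-1<\frac18$. From $1+R=P+(\zeta-1)(P-1)$ we get $|1+R|\ge\frac34|P|$, while $|R|\le\frac94|P|$.

If $|s|\le40b$, then $|P|\ge a/|s+b|>4$. Hence $|R|\ge0.7\,|1+b/s|\,|P|\ge2$ and $|1+R|\ge|R|/2$. Also $|1+b/s|\asymp1+b/|s|$.

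In each range \eqref{hubbound} follows.
\end{proof}

\subsection{Design of the Kernels}
Let $A\ge500$ be an integer, to be fixed as a large absolute constant. Implied constants in this section do not depend on $A$. Put
\[
J=\lceil\log_2n\rceil,\quad T=A^2J^2,\quad D=T^2,\quad b=\frac1{2\cdot10^5J},
\]
and $a=200b$. We may assume $n\ge T$. The finitely many smaller values of $n$ are covered by the design in Lemma \ref{uniform}, after enlarging $C$.

Let $p_l=2^{-l}$ for $0\le l\le J$, so that $p_J\le1/T$. Define
\[
\vartheta(r)=\frac1J+\min\Big(rT,\frac1{rT}\Big)^{1/4}\quad\text{for }r\ge p_J,
\]
and $\vartheta(r)=1$ for $r<p_J$. Let $\nu_0,\dots,\nu_J$ sum to one and be proportional to $\vartheta(p_0),\dots,\vartheta(p_{J-1}),\vartheta(p_J)+1$. The normalizing factor is $\asymp1$. The common filter is
\[
\kappa(s)=4+\beta(s),\qquad\beta(s)=\sum_{l=0}^J\frac{\nu_l}{s+p_l}.
\]
On $\Cp$ we have $\re\beta\ge0$ and $|\beta|\le1/|s|$. For $s\in\Cp$ with $r=|s|\le1$, we also have
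\begin{equation}\label{kappa}
|\kappa(s)|\asymp\frac1{r+p_J},\qquad
\re\beta(s)\gtrsim\frac{\vartheta(r)}{r+p_J}.
\end{equation}
Indeed, all terms of $\kappa$ lie in one closed quadrant, $|s+p_l|\asymp r+p_l$, and $\nu_J\asymp1$. This gives the first estimate. For the second, use $\re\frac1{s+p_l}\ge p_l/(r+p_l)^2$ with $p_l\in(r/2,r]$, or with $l=J$ if $r<p_J$.

Root the spanning tree; degrees now refer to this tree. A {\it hub} is a node $v$ with $d_v>D$ children. Put $\hat d_v=\min(\deg v,D+1)$ for every node. Consider a link $e$ with parent $v$ and child $u$.

If $v$ is not a hub, we call $e$ {\it ordinary} and set
\begin{equation}\label{ordinary}
k_e(s)=c_e\,e^{-s}\kappa(s),\qquad c_e=\frac{10^{-3}}{\hat d_u+\hat d_v}.
\end{equation}

If $v$ is a hub, let $m$ be the least positive integer such that $b^2(201^m-1)\ge d_v/D$. Since $Db^2\ge1$, we have $m\le J$. Lemma \ref{hub} therefore applies and provides a function $\phi_v$. We set
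\begin{equation}\label{hublink}
k_e(s)=c_e\,e^{-s}\Big(\frac1b+\beta(s)\Big)\phi_v(s),\quad
c_e=\frac{b^2(201^m-1)}{d_v}.
\end{equation}
Minimality of $m$ gives $1/D\le c_e\le202/D$. The sum of $k_e(s)/s$ over the children of $v$, denoted by $R_v$, is exactly the quantity $R$ of Lemma \ref{hub} with $\eta=1+b\beta(s)$.

Both \eqref{ordinary} and \eqref{hublink} are transforms of nonnegative measures on $[1,\infty)$, and their rational parts have order at most $2J$. Let $L$ be the Laplacian of the tree with weights $c_e$.

\begin{lemma}\label{resolvent}
We have $\lambda_2(L)\gtrsim p_J^2$. For every node $i$ and $p\in[p_J,1]$,
\[
\big[(p^2I+L)^{-1}\big]_{ii}\lesssim p^{-1}+D .
\]
\end{lemma}
\begin{proof}
Every link $e=\{u,v\}$ has $1/c_e\lesssim\hat d_u+\hat d_v$. All effective resistances are therefore $\mathcal O(n)$, and $1/\lambda_2\le\Tr L^\dagger\lesssim n^2$.

Let $U$ consist of $k=\min(n,\lceil1/p\rceil)\asymp1/p$ nodes nearest to $i$. On the path from $i$ to any $u\in U$, every node except the last two has all its neighbors in $U$. The degrees of those nodes sum to at most $2k$. The resistance between $i$ and $u$ is thus $\lesssim k+D$, so $(z_i-z_u)^2\lesssim(k+D)z^\top Lz$ for real $z$. Averaging over $u\in U$ gives
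\[
z_i^2\lesssim\frac{\|z\|^2}k+(k+D)z^\top Lz\lesssim(p^{-1}+D)\,z^\top(p^2I+L)z,
\]
which is equivalent to the assertion.
\end{proof}

\subsection{High Frequencies}

\begin{lemma}\label{high}
Suppose that $A$ is large enough, $s\in\Cp$, and $r=|s|\ge A/T$. Then $sI+K(s)$ is invertible and $\|G(s)\|\lesssim(rT)^{1/4}/r$.
\end{lemma}
\begin{proof}
Put $\gamma=(rT)^{-1/4}\le A^{-1/4}$, $y_e=k_e(s)/s$, $\psi=e^{-s}\kappa(s)/s$, and $F=I+K(s)/s$. Take the Laplacian of the ordinary links with weights $c_e$, and let $L'$ be its principal submatrix on the nodes that are not hubs. Then $0\preceq L'\preceq2\cdot10^{-3}I$. Listing the hubs first, define
\begin{align*}
F_0&=\diag(1+R_v)\oplus(I+\psi L'),\\
H&=\diag(1+|R_v|)\oplus(I+|\psi|L')\succeq I .
\end{align*}

We claim that $|1+\lambda\psi|\gtrsim\gamma(1+\lambda|\psi|)$ for each eigenvalue $\lambda$ of $L'$. For $r\ge1/4$ this holds because $|\psi|\le32$. For $r\le1/4$, we may assume $\im s\ge0$. Since $|\kappa|\le2/r$, estimate \eqref{kappa} gives
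\[
\frac\pi2+\arg\kappa\ \ge\ \frac{\re\kappa}{|\kappa|}\ \ge\ 2r+c\gamma
\]
with an absolute $c>0$. Therefore
\[
\arg\psi=\arg\kappa-\arg s-\im s\in[-\pi+c\gamma,0],
\]
and Lemma \ref{app}(i) proves the claim. Together with \eqref{hubbound}, it yields
\begin{equation}\label{F0}
\|H^{1/2}F_0^{-1}H^{1/2}\|\lesssim1/\gamma .
\end{equation}

Let $\mathcal E_h$ be the set of tree links with a hub at either end. Write $v(e)$ for the parent and $u(e)$ for the child. The diagonal term at the parent is already contained in $F_0$, so
\[
F-F_0=\sum_{e\in\mathcal E_h}y_e\big(\chi_{u(e)}\chi_{u(e)}^\top-\chi_{u(e)}\chi_{v(e)}^\top-\chi_{v(e)}\chi_{u(e)}^\top\big).
\]
For $e\in\mathcal E_h$, we have $|y_e|\lesssim T^{-2}(J/r+1/r^2)\lesssim\gamma^4$. Each node is the child in at most one link, and all links below a hub have the same $y_e$. Consequently,
\[
\sum_{\mathcal E_h}|y_e||z_{u(e)}|^2\lesssim\gamma^4\|z\|_H^2,\qquad
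\sum_{\mathcal E_h}|y_e||z_{v(e)}|^2\le\|z\|_H^2 .
\]
By Cauchy--Schwarz, $|z^*(F-F_0)z'|\lesssim\gamma^2\|z\|_H\|z'\|_H$. In view of \eqref{F0}, Lemma \ref{app}(ii) applies when $A$ is large. It gives $\|F^{-1}\|\lesssim1/\gamma$, and $G=F^{-1}/s$.
\end{proof}

\subsection{Low Frequencies}

\begin{lemma}\label{low}
Suppose that $A$ is large enough. Then $sI+K(s)$ is invertible on $\one^\perp$ for all $s\in\Cp$ with $|s|\le A/T$, and
\[
\int_0^{A/T}\|M_nG(\jmath\omega)\chi_i\|^2d\omega\lesssim\sum_{l:\,p_l\le A/T}\frac{1+p_lD}{\nu_l}.
\]
\end{lemma}
\begin{proof}
We work on $\one^\perp$. Let $r=|s|$, $F_0=sI+\kappa L$, and $H=rI+|\kappa|L$. By \eqref{kappa}, $|\arg\kappa|\le\pi/2-c\vartheta(r)$ with an absolute $c>0$. Lemma \ref{app}(i) then gives
\[
\|H^{1/2}F_0^{-1}H^{1/2}\|\lesssim1/\vartheta(r).
\]

Write $k_e=c_e\kappa\,(1+\epsilon_e)$. Lemma \ref{hub}(i) and \eqref{kappa} show that
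\[
|\epsilon_e|\le r+\frac{Jr}b+\frac1{b|\kappa|}\lesssim J^2(r+p_J)\lesssim A^{-3/4}\vartheta(r).
\]
The last step uses $J^2=T/A^2$, $rT\le A$, and $p_JT\le1$. Moreover,
\[
|z^*(K-\kappa L)z'|\le\max_e|\epsilon_e|\,\|z\|_H\|z'\|_H .
\]
For large $A$, Lemma \ref{app}(ii) proves invertibility and gives $\|Gq\|_H\le2\|F_0^{-1}q\|_H$ for $q=M_n\chi_i$.

By Lemma \ref{resolvent} and \eqref{kappa}, the least eigenvalue of $H$ is $\gtrsim r+p_J$. Let $q_\lambda$ be the coordinates of $q$ in an orthonormal eigenbasis of $L$, and let $g_\lambda(s)=1/(s+\lambda\kappa(s))$. We obtain
\begin{equation}\label{modal}
\|Gq\|^2\lesssim\sum_\lambda q_\lambda^2\Big(1+\frac\lambda{(r+p_J)^2}\Big)|g_\lambda(s)|^2 .
\end{equation}

Define the bands $B_l=[p_l,2p_l]$ for $l<J$, and $B_J=[0,2p_J]$. Those with $p_l\le A/T$ cover $[0,A/T]$. Fix one of them and write $p=p_l$. For $\omega\in B_l$,
\[
\omega+p_J\asymp p,\qquad|\kappa(\jmath\omega)|\asymp1/p,\qquad\re\kappa(\jmath\omega)\gtrsim\nu_l/p .
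\]
We claim that
\begin{equation}\label{band}
\int_{B_l}\Big(1+\frac\lambda{p^2}\Big)|g_\lambda(\jmath\omega)|^2d\omega\lesssim\frac p{\nu_l(p^2+\lambda)} .
\end{equation}
Let $c_1>0$ be a small absolute constant. If $\lambda\le c_1p^2$, then $l<J$ by Lemma \ref{resolvent}. In this case $|g_\lambda|\le2/p$ on $B_l$, and \eqref{band} follows.

If $\lambda>c_1p^2$, we use the identity $\re g_\lambda=\lambda|g_\lambda|^2\re\kappa$ on the imaginary axis. It bounds the integrand by a constant times $\re g_\lambda/(\nu_lp)$. The function $\re g_\lambda$ is bounded, nonnegative, and harmonic in the right half-plane. Poisson's formula at the point $p$ gives
\[
\int_{B_l}\re g_\lambda(\jmath\omega)\,d\omega\lesssim p\,g_\lambda(p)\asymp\frac{p^2}{p^2+\lambda},
\]
which again proves \eqref{band}.

By \eqref{modal} and \eqref{band}, the band contributes at most a constant times $\frac p{\nu_l}[(p^2I+L)^{-1}]_{ii}$. Lemma \ref{resolvent} completes the proof.
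\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $A$ so that Lemmas \ref{high} and \ref{low} hold. Together they prove stability. The frequencies $\omega\ge A/T$ contribute to $\sigma_i^2$ at most a constant times
\[
\int_{A/T}^\infty(\omega T)^{1/2}\omega^{-2}d\omega\lesssim T .
\]
For the remaining frequencies, $\nu_l\gtrsim1/J$ gives $\sum_l1/\nu_l\lesssim J^2$. The second term of $\vartheta$ gives
\[
D\sum_{p_l\le A/T}\frac{p_l}{\nu_l}\lesssim T\sum_{p_l\le A/T}\big((p_lT)^{3/4}+(p_lT)^{5/4}\big)\lesssim A^{5/4}T .
\]
Since $T=A^2J^2$, we conclude that $\sigma_i^2=\mathcal O(\log^2n)$.
\end{proof}

\section{A Fundamental Limit for Arbitrary Link Kernels}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every stable network \eqref{sys} on the path with $n\ge2$ nodes satisfies
\[
\rhoo\ge c\,\tau n\log^2n .
\]
The kernels may be signed and may differ from link to link.
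\end{theorem}

The argument exploits a conflict between damping and speed. Small variance requires that high frequencies be attenuated along the path. By analyticity, this attenuation acts as extra delay at lower frequencies, and the extra delay calls for still more attenuation. We make this precise by an induction over length scales.

\subsection{Properties of the Sensitivity Matrix}
Number the nodes along the path. The matrix
\[
S(s)=sG(s)=\tfrac1n\one\one^\top+sM_nG(s)
\]
is symmetric, bounded, and analytic on $\Cp$, and $S\one=\one$. It is the inverse of the tridiagonal matrix $I+K(s)/s$.

By Cramer's rule, $S_{ij}$ contains the factor $k_e(s)/s$ for each link $e$ between $i$ and $j$. Hence
\begin{equation}\label{cone}
e^{|i-j|s}S_{ij}(s)\ \text{ is bounded on }\Cp .
\end{equation}
Stability forces $k_e(0)\ne0$, so all $k_e(\jmath\omega)$ are nonzero for almost every $\omega$. At such a frequency, Cramer's rule also gives the classical single-pair form \cite{GK}: there are $u,v\in\mathbb C^n$ with
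\begin{equation}\label{pair}
S_{ij}=u_iv_j\qquad\text{for }i\le j .
\end{equation}

For $p>0$, define the Poisson mean
\[
\Pi_p[h]=\frac1\pi\int_{-\infty}^\infty\frac{p\,h(\jmath\omega)}{p^2+\omega^2}\,d\omega .
\]
A scalar or vector function $f$ that is bounded and analytic on $\Cp$ satisfies \cite{Ga}
\begin{equation}\label{jensen}
\log\|f(p)\|\le\Pi_p\big[\log\|f\|\big].
\end{equation}
By Jensen's inequality, it also satisfies $\|f(p)\|^{1/2}\le\Pi_p[\|f\|^{1/2}]$.

We call $2\sigma_i^2+1$ the {\it cost} of node $i$. Since $\|S\chi_i\|^2=\frac1n+\omega^2\|M_nG\chi_i\|^2$ at $s=\jmath\omega$,
\begin{equation}\label{cost}
p^{-1}\Pi_p\big[\|S\chi_i\|^2\big]\le2\sigma_i^2+1\qquad\text{for }p\ge1/n .
\end{equation}

For an interval of nodes $X$, let $S_{XX}$ be the corresponding principal submatrix, and put
\[
d_X=\|S_{XX}\|_F,\qquad f_i=\sum_{j\notin X}S_{ij}\quad(i\in X).
\]
The identity $S\one=\one$ implies, at every $s\in\Cp$,
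\begin{equation}\label{exit}
\frac1{|X|}\sum_{i\in X}|f_i-1|^2\le d_X^2 .
\end{equation}
Finally, set $Q=2n(1+\|S\|_F)$. The next lemma says that if the $f_i$ are not very small, then large diagonal blocks of $S_{XX}$ force large off-diagonal blocks.

\begin{lemma}\label{key}
Fix a frequency at which \eqref{pair} holds. Let $\mathcal B$ be a family of at most $N$ disjoint subintervals of $X$, and put
\[
h_B=\log Q+\min_{i\in B}\log^-|f_i| .
\]
If $\Gamma\ge1$ and $\sum_{B\in\mathcal B}h_B\le N\Gamma<\infty$, then
\[
\frac1N\sum_{B\in\mathcal B}d_B^{1/2}\le n^{-1/2}+CN^{-1/2}\big(d_X^2\Gamma\big)^{1/4}
\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
The intervals with $d_B<1/n$ contribute at most $n^{-1/2}$, and we discard them. The others satisfy $1/Q\le d_B\le Q$.

Let $\alpha_B$ and $\beta_B$ be the norms of the restrictions of $u$ and $v$ to $B$. By \eqref{pair}, $d_B^2\le2\alpha_B^2\beta_B^2$. Also $\|S_{BB'}\|_F=\alpha_B\beta_{B'}$ when $B$ lies to the left of $B'$.

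Let $U$ be the sum of the $u_j$ to the left of $X$, and let $W$ be the sum of the $v_j$ to the right of $X$. Then $f_i=Uv_i+Wu_i$. Both $|U|\beta_B$ and $|W|\alpha_B$ are at most $\sqrt n\|S\|_F\le Q$. One of them is at least $\frac12\max_{i\in B}|f_i|\ge e^{-h_B}$. We treat the intervals with $|U|\beta_B\ge e^{-h_B}$; the others are handled by reflecting the path.

Give each such interval the label
\[
t_B=\Big\lfloor\log\frac{d_B}{|U|^2\beta_B^2}\Big\rfloor,\qquad\text{so that }|t_B|\le4h_B .
\]
If $B$ lies to the left of $B'$ and their labels agree, then
\[
\|S_{BB'}\|_F^2\ge\frac{d_B^2\beta_{B'}^2}{2\beta_B^2}\ge\frac{d_Bd_{B'}}{2e}.
\]
Let $N_t$ be the number of intervals with label $t$, and let $D_t$ be the sum of their $d_B$. Summing over pairs gives $\sum_tD_t^2\le2e\,d_X^2$. By H\"older's inequality,
\begin{align*}
\sum_tN_t^{2/3}&\le\Big(\sum_tN_t(|t|+\Gamma)\Big)^{2/3}\Big(\sum_{t\in\mathbb Z}(|t|+\Gamma)^{-2}\Big)^{1/3}\\
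&\lesssim N^{2/3}\Gamma^{1/3}.
\end{align*}
A second application yields
\begin{align*}
\sum_Bd_B^{1/2}\le\sum_t\sqrt{N_tD_t}
&\le\Big(\sum_tD_t^2\Big)^{1/4}\Big(\sum_tN_t^{2/3}\Big)^{3/4}\\
&\lesssim N^{1/2}\big(d_X^2\Gamma\big)^{1/4}.\qedhere
\end{align*}
\end{proof}

\subsection{Induction over Length Scales}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $V=2\rhoo/n+1$ be the average cost. By \eqref{floor}, $V\le4\rhoo/n$, and it suffices to treat large $n$. Suppose that $V\le c_0\log^2n$, where $c_0>0$ is a small absolute constant. We derive a contradiction.

A {\it dyadic interval} is one obtained by repeatedly halving $\{1,\dots,2^{\lfloor\log_2n\rfloor}\}$. This initial interval has average cost at most $2V$. For $0\le k\le k_*:=\lfloor\frac12\log_2\log n\rfloor$, put
\begin{gather*}
\epsilon_k=2^{-k-3},\qquad\theta_k=2^{10k-2},\\
V_k=2V(1+2^{-k}),\qquad\ell_k=n^{1/2-2^{-k-2}} .
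\end{gather*}
We prove the following by induction on $k$.

\vspace{0.1cm}
\noindent{\it Claim $k$.} Every dyadic interval $X$ with $\ell_k\le|X|\le2\sqrt n$ and average cost at most $V_k$ satisfies
\[
\Pi_p\big[d_X^{1/2}\big]\ge\epsilon_k\qquad\text{at }p=\frac1{\theta_k|X|}.
\]
Since $\theta_k\le\log^5n$, all points $p$ used below lie in $[1/n,1]$.

\vspace{0.1cm}
{\it Base case.} Suppose that $X$ violates Claim $0$. Let $g$ be the average of the $f_i$ over the middle half of $X$. By \eqref{exit}, $|g-1|\le\sqrt2\,d_X$. We have $d_X(p)<\epsilon_0^2$ by \eqref{jensen}, so $|g(p)|\ge1/2$.

On the other hand, $e^{s|X|/4}g(s)$ is bounded by \eqref{cone}, and $p|X|/4=1$. Using \eqref{jensen} and $\log(1+t)\le\sqrt t$, we get
\[
\log|g(p)|\le-1+2^{1/4}\epsilon_0<-\log2,
\]
a contradiction.

\vspace{0.1cm}
{\it Induction step.} Assume Claim $k$ for some $k<k_*$. Suppose that $X$ violates Claim $k+1$, and let $p=1/(\theta_{k+1}|X|)$.

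We first bound the attenuation. Call $i\in X$ {\it linked} if $|f_i(p)|\ge1/2$. Since $d_X(p)<\epsilon_{k+1}^2$, inequality \eqref{exit} shows that the fraction of unlinked nodes is at most $4\epsilon_{k+1}^4$. On the imaginary axis, define
\[
\Gamma_0=\frac2{|X|}\sum_{i\text{ linked}}\log^-|f_i|,\qquad\Gamma=\Gamma_0+\log Q .
\]
For a linked node, \eqref{jensen} gives
\[
\Pi_p[\log^-|f_i|]\le\log2+\Pi_p[\log^+|f_i|].
\]
By \eqref{exit}, the average of $\log^+|f_i|$ over $X$ is at most $d_X^{1/2}$. Therefore $\Pi_p[\Gamma_0]\le2$.

Put $p'=p\log n$. By \eqref{cost}, $\Pi_{p'}[\|S\|_F^2]\le nV$, and so $\Pi_{p'}[\log Q]\lesssim\log n$. These two bounds give the first of the following estimates, and \eqref{cost} gives the second:
\begin{equation}\label{budgets}
\int\frac{\Gamma\,d\omega}{p'^2+\omega^2}\lesssim\frac1p=\theta_{k+1}|X|,\quad
\int\frac{d_X^2\,d\omega}{p'^2+\omega^2}\lesssim V|X| .
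\end{equation}

Next we apply Claim $k$ at many scales. Let $\ell$ be a power of two with $\ell_k\le\ell\le|X|/\log n$. We have $\ell_{k+1}/\ell_k=n^{2^{-k-3}}$ and $2^k\le\sqrt{\log n}$. The number $Z$ of such $\ell$ therefore satisfies
\[
Z\gtrsim2^{-k}\log n .
\]
Cut $X$ into $N=|X|/\ell$ dyadic pieces. By Markov's inequality, a fraction at least $1-V_{k+1}/V_k\ge2\epsilon_k$ of them have average cost at most $V_k$. A fraction at most $8\epsilon_{k+1}^4\le\epsilon_k$ have fewer than $\ell/2$ linked nodes. Hence there is a family $\mathcal B$ of at least $\epsilon_kN$ pieces, each with average cost at most $V_k$ and at least $\ell/2$ linked nodes.

The last property implies $\sum_{\mathcal B}h_B\le N\Gamma$. Apply Lemma \ref{key} and take Poisson means at $r_\ell=1/(\theta_k\ell)$. By Claim $k$, the left side has mean at least $\epsilon_k^2$, which exceeds $2n^{-1/2}$. Thus
\[
\epsilon_k^2N^{1/2}\lesssim\Pi_{r_\ell}\big[(d_X^2\Gamma)^{1/4}\big].
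\]
The weight $(1+\omega^2/r_\ell^2)^{1/4}$ has a finite mean under $\Pi_{r_\ell}$ that does not depend on $r_\ell$. Apply Cauchy--Schwarz with this weight, square, and divide by $r_\ell$. Since $N/r_\ell=\theta_k|X|$, the result is
\[
\epsilon_k^4\theta_k|X|\lesssim\int\frac{r_\ell^{1/2}}{(r_\ell^2+\omega^2)^{5/4}}\,d_X\Gamma^{1/2}\,d\omega .
\]
The numbers $r_\ell$ form a geometric progression with ratio two, and all of them are at least $p'$. Hence
\[
\sum_\ell\frac{r_\ell^{1/2}}{(r_\ell^2+\omega^2)^{5/4}}\lesssim\frac1{p'^2+\omega^2}.
\]
Summing over $\ell$, and using Cauchy--Schwarz with \eqref{budgets}, we obtain
\[
Z\epsilon_k^4\theta_k|X|\lesssim(V\theta_{k+1})^{1/2}|X| .
\]
It follows that
\[
V\gtrsim Z^2\epsilon_k^8\,\theta_k^2/\theta_{k+1}\gtrsim2^{-2k}\,2^{-8k}\,2^{10k}\log^2n=\log^2n .
\]
The implied constant does not depend on $k$ or $c_0$. For small $c_0$ this is a contradiction, which proves Claim $k+1$.

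\vspace{0.1cm}
{\it Conclusion.} Choose a dyadic interval $X$ with $\sqrt n\le|X|\le2\sqrt n$ and average cost at most $2V$. With $p=1/(\theta_{k_*}|X|)$, Claim $k_*$ and \eqref{cost} give
\[
\epsilon_{k_*}^4\le\Pi_p[d_X^2]\le2pV|X|=2V/\theta_{k_*}.
\]
Thus $V\gtrsim2^{6k_*}\gtrsim\log^3n$. For large $n$, this contradicts $V\le c_0\log^2n$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} determine the worst-case price of a prescribed topology.

\begin{corollary}
For both nonnegative and signed kernels,
\[
\max_{\G}\ \inf_{\text{stable }(\mu_e)}\ \frac{\rhoo}n\ \asymp\ \tau\log^2n,
\]
where $\G$ ranges over the connected graphs with $n$ nodes. The same holds with $\max_i\sigma_i^2$ in place of $\rhoo/n$.
\end{corollary}

\section{Improving Coherency with One Delay per Link}\label{sec:star}

Under a uniform delay, the variance increases with the delay \cite{GSSM}. We now show that increasing the link delays by different constant amounts can improve the optimal variance by a power of $n$.

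\begin{theorem}\label{thm:star}
On the star with $n$ nodes, consider stable networks \eqref{sys} with $\mu_e=w_e\delta_{\tau_e}$, $w_e\ge0$, and $\tau_e\ge\tau$. Then
\[
\inf\rhoo\asymp\tau n^{6/5}.
\]
This order is attained with equal weights on all links.
\end{theorem}
\begin{proof}
By \eqref{floor} and Lemma \ref{uniform}, it suffices to treat large $n$. Label the center $0$, and label the leaves and their links $1,\dots,d$, where $d=n-1$. Put
\[
y_i=\frac{w_ie^{-s\tau_i}}s,\qquad z_i=\frac{y_i}{1+y_i},\qquad h=1+\sum_{i=1}^dz_i .
\]
With $z=(1,z_1,\dots,z_d)^\top$, eliminating the leaves gives
\begin{equation}\label{starG}
sG(s)=\diag\Big(0,\frac1{1+y_1},\dots,\frac1{1+y_d}\Big)+\frac{zz^\top}h
\end{equation}
whenever the denominators are nonzero.

\vspace{0.1cm}
{\it Lower bound.} Let $g(t)$ be the impulse response, so that $\rhoo=\sum_{i,j}\int_0^\infty(g_{ij}-1/n)^2dt$. Let $w>0$ be a median of the weights.

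For distinct leaves, expand \eqref{starG} at large $\re s$. The first term of $G_{ij}$ is $y_iy_j/s$, and every other term is delayed by at least one further unit. Therefore
\[
g_{ij}(\tau_i+\tau_j+t)=w_iw_jt^2/2\qquad\text{for }0\le t\le1 .
\]
The squared $L^2$ distance of this function from the constants is $w_i^2w_j^2/45$. The pairs of leaves with weights at least $w$ thus give $\rhoo\gtrsim n^2w^4$.

For a leaf with $w_i\le w$, formula \eqref{starG} at $s=w$ gives $G_{ii}(w)-\frac1{nw}\ge\frac1{4w}$. By Cauchy--Schwarz, $\int_0^\infty(g_{ii}-1/n)^2dt\ge\frac1{8w}$. Altogether,
\[
\rhoo\gtrsim n^2w^4+n/w\gtrsim n^{6/5}.
\]

\vspace{0.1cm}
{\it Upper bound.} Apply Lemma \ref{hub} with $m=9$, $a=10^{-4}$, $b=n^{-1/10}$, and $\eta=1$. Give every link the weight
\[
w=b(P(0)-1)/d\asymp n^{-1/5},
\]
so that $R(s)=dw\,e^{-s}\phi(s)/s$. Let $\tau_i-1$ be the $(i-\frac12)/d$ quantile of the law with transform $\phi$.

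The tail of this law is $\lesssim e^{-bt/2}$, so $\max_i\tau_i\lesssim b^{-1}\log n$. Its distribution function differs from the empirical one of the quantiles by at most $1/d$. Beyond the last quantile, the difference equals the tail. The $L^1$ distance between the two functions is therefore $\lesssim(\log n)/(bd)$. Integration by parts shows that $Y=\sum_iy_i$ satisfies
\begin{equation}\label{quant}
|Y(s)-R(s)|\lesssim\frac{w\log n}b=o(1)
\end{equation}
uniformly on $\Cp\setminus\{0\}$.

Let $A$ be a large absolute constant, and first let $s\in\Cp$ satisfy $|s|\ge Aw$. Then $|y_i|\le1/A$. Expanding each $z_i$ in powers of $y_i$ gives
\[
h(s)=1+Y(s)+\sum_{k\ge2}k\,(-w/s)^{k-1}Y(ks).
\]
We have $|P(s)|\asymp(1+a/(|s|+b))^9$, and the right side decreases in $|s|$. Together with \eqref{hubbound}, this yields
\[
|R(ks)|\lesssim(1+b/|s|)|P(s)|\lesssim|1+R(s)|\qquad(k\ge1).
\]
By \eqref{quant}, $|h-1-R|\lesssim(A^{-1}+o(1))|1+R|$. Fixing $A$ large, we obtain $|h|\gtrsim|P|$. Hence $sI+K(s)$ is invertible in this range, and \eqref{starG} gives
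\[
\|G(\jmath\omega)\|_F^2\lesssim\frac n{\omega^2}+\frac{n^2w^4}{\omega^6|P(\jmath\omega)|^2}.
\]
Since $b^2\asymp w$, we have $|P(\jmath\omega)|\gtrsim\max(1,\omega^{-4})$ for $\omega\ge w$. The frequencies $\omega\ge Aw$ therefore contribute $\lesssim n/w+n^2w^4$.

Now let $s\in\Cp$ satisfy $|s|\le Aw$. Then $|s|\max_i\tau_i=o(1)$, so $\re e^{-s\tau_i}\ge1/2$. The unweighted star has $\lambda_2=1$, so the Hermitian part of $sI+K(s)$ is at least $w/2$ on $\one^\perp$. This completes the proof of stability and gives $\|M_nG\|_F^2\le4n/w^2$. These frequencies contribute $\lesssim n/w$, and hence $\rhoo\lesssim n^{6/5}$.
\end{proof}

\begin{remark}
The weights in this design have $\lambda_n\tau\asymp n^{4/5}$. For large $n$, the network is therefore unstable if every link runs at its minimal latency $\tau$. It becomes stable, and optimal in order, when the links are slowed down by the amounts above.
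\end{remark}

\section{Discussion and Conclusion}

With a uniform delay, a prescribed topology can cost a factor of order $n$ relative to the hard limit of \cite{GSSM}. With designed delay distributions, the worst-case factor is of order $\log^2n$, and signed kernels do not improve this order. The condition $\lambda_n\tau<\pi/2$ is the price of tolerating all delays up to $\tau$ \cite{BF}. It does not constrain a designer who may choose longer ones.

The results have several restrictions. The constants are large and have not been optimized. The design in Theorem \ref{thm:upper} needs a rooted spanning tree and the value of $n$, and it uses weights up to order $n/\tau$ and mean delays of order $n\tau$. Control effort, measurement noise, and errors in the implemented delays are not modeled. Theorem \ref{thm:lower} concerns the symmetric link feedback \eqref{sys}; it does not cover directed couplings or relayed messages.

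Two questions remain open. One is the optimal order for an individual graph, which lies between $\tau$ and $\tau\log^2n$ per agent. The other is the extension of Theorem \ref{thm:star} beyond the star.

\appendix

The following elementary facts are used in Section \ref{sec:upper}.

\begin{lemma}\label{app}
(i) If $z_1,z_2\in\mathbb C$ lie in a sector of opening $\pi-\theta$ with vertex $0$, where $0<\theta\le\pi$, then
\[
|z_1+z_2|\ge\sin(\theta/2)\,(|z_1|+|z_2|).
\]
(ii) Let $H\succ0$, and let $F_0$ be invertible with $\|H^{1/2}F_0^{-1}H^{1/2}\|\le\alpha$. Suppose that
\[
|z^*(F-F_0)z'|\le\frac{\|z\|_H\|z'\|_H}{2\alpha}\qquad\text{for all }z,z' .
\]
Then $F$ is invertible, $\|H^{1/2}F^{-1}H^{1/2}\|\le2\alpha$, and $\|F^{-1}q\|_H\le2\|F_0^{-1}q\|_H$ for every $q$.
\end{lemma}
\begin{proof}
For (i), project onto the bisector of the sector. For (ii), the matrix $E=F_0^{-1}(F-F_0)$ has norm at most $1/2$ with respect to $\|\cdot\|_H$, and $F^{-1}=(I+E)^{-1}F_0^{-1}$.
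\end{proof}

\end{document}
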